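\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\d{\mathrm d}
\def\1{{\bf 1}}
\def\lip{{\rm Lip}}
\def\sgn{{\rm sgn}}
\def\phi{\varphi}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Stationarity of nonlinear long memory ARCH models\\ beyond $d=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We study the model $r_t=\zeta_tQ(Y_t)$, where the $\zeta_t$ are standardized i.i.d.\ r.v.'s and $Y_t$ is a fractional integral of order $1/2<d<1$ of the past returns, so that its coefficients are not square summable. The function $Q$ is continuous and comparable to $(1+|y|)^\gamma$. For $0\le\gamma<1$ and innovations with all moments finite, we prove that the autoregressive form of the model has a strictly stationary solution $Y_t$ with a finite moment of some positive order if and only if $2d\gamma>1$. In that case every stationary solution satisfies $\P(|Y_0|>x)\asymp x^{-\alpha}$, where $\alpha=(2d\gamma-1)/(2d-1)$. For $2d\gamma<1$ there is no stationary solution at all, and we find the exact growth rate in $L^2$ of the process started at time zero. For $\gamma=1$ a stationary solution exists under an explicit bound on the innovations, or for small feedback. Uniqueness and causality are proved for Lipschitz, U-shaped $Q$ and suitably bounded innovations when $\alpha>2/(2d+1)$.
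\end{quote}

\section{Introduction}

Let $\{\zeta_t\}$ be i.i.d.\ r.v.'s with zero mean and unit variance. Doukhan, Grublyt\.e and Surgailis \cite{dgs} introduced the conditionally heteroscedastic model
\begin{equation}\label{dgs}
r_t=\zeta_tQ(Y_t),\qquad Y_t=a+\sum_{j\ge1}b_jr_{t-j}.
\end{equation}
The choice $Q(y)=y$ gives the LARCH model \cite{grs}. The choice $Q(y)=(c_0^2+y^2)^{1/2}$ keeps the volatility positive and retains leverage and long memory. The basic long memory coefficients (\cite{dgs}, (9)) are
\begin{equation}\label{frac}
b_j=b\phi_j,\qquad \sum_{j\ge0}\phi_jz^j=(1-z)^{-d},\qquad b\ne0 .
\end{equation}
The existence theorems in \cite{dgs}, \cite{grs} and \cite{gs} all require $\sum b_j^2<\infty$, that is, $d<1/2$. For constant $Q$ this is the classical stationarity boundary of fractional integration. One might expect that a volatility which grows with $|Y_t|$ can only make matters worse.

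The present paper shows that the opposite is true and locates the boundary. We take $1/2<d<1$ and assume that $Q$ is continuous and
\begin{equation}\label{Q}
c_1(1+|y|)^\gamma\le Q(y)\le c_2(1+|y|)^\gamma,\qquad y\in\R,
\end{equation}
for some $0\le\gamma\le1$ and $c_1,c_2>0$. We consider both stationary solutions and the {\it finite-past process}
\begin{equation}\label{fin}
r_t=\zeta_tQ(Y_t),\qquad Y_t=a+b\sum_{s=1}^{t-1}\phi_{t-s}r_s,\qquad t\ge1,
\end{equation}
which is the approximation used in \cite{dgs} to construct solutions for $d<1/2$. Two exponents govern the results:
\begin{equation}\label{expo}
\alpha:=\frac{2d\gamma-1}{2d-1},\qquad \theta:=\frac{2d-1}{2(1-\gamma)}\quad(\gamma<1).
\end{equation}
They are related by $\alpha=1-d/\theta$.

Let $\gamma<1$ and let $\zeta_0$ have all moments. If $2d\gamma<1$, the process \eqref{fin} grows like $t^\theta$ in $L^2$ and is not tight. If $2d\gamma>1$, it is tight, and stationary solutions exist and have tail index $\alpha$. Neither statement depends on $b$, and no Lipschitz or contraction condition is needed. For a fixed $\gamma\in(1/2,1)$, stationarity is therefore absent when $1/2<d<1/(2\gamma)$ and {\it comes back} when the memory is increased further.

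Volatility-induced stationarity is well known for Markov processes, which correspond to $d=1$; see Conley et al.\ \cite{chls} and, in discrete time, \cite{bk}, \cite{ling}. The diffusion $\d Y=Q(Y)\d B$ has invariant measure $Q^{-2}(y)\d y$. This measure is finite exactly when $\gamma>1/2$ and then has tail index $2\gamma-1$, in agreement with \eqref{expo}. No such formula is available for $d<1$. The long-time results for stochastic Volterra equations that we know of, e.g.\ \cite{bbcf}, \cite{fj}, \cite{jps}, \cite{pages}, rest on mean reversion, integrability of the kernel or an affine structure.

The closest earlier work is that of Dunlap and Mukherjee \cite{dm}. They found stationary solutions with Cauchy marginals for the heat equation with additive and multiplicative noise, an analogue of the case $Q^2(y)=c_0^2+y^2$. Their proof uses linearity and continuous time, and they leave nonlinear and discrete-time versions open (\cite{dm}, Remarks 1.5 and 1.9). The curve $2d\gamma=1$ is also known from a different problem. It is the threshold for pathwise uniqueness of fractional Volterra equations with a $\gamma$-H\"older coefficient; see Mytnik and Salisbury \cite{ms} and, for sharpness, \cite{xz}, \cite{kernel}. Those results concern small scales and are not used here.

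The paper is organized as follows. Section 2 gives existence and tails for $2d\gamma>1$. The proof uses an exponential Lyapunov functional modelled on the log-Laplace formula of the affine case (\cite{ms}, Sec.~3; \cite{alp}). Section 3 treats $2d\gamma\le1$. The difficulty there, and in the lower tail bound, is that positive and negative bursts of $Y_t$ might cancel through the memory. We overcome it by an induction over scales, based on a monotonicity property of Brownian local time and uniform in the past of the process. Section 4 discusses uniqueness and examples. Section 5 contains the proofs.

\smallskip
{\it Notation.} Positive constants $c,C$ may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. Further, $u_\pm:=\max(\pm u,0)$, $\sgn(0):=1$ and $\|\xi\|_p:=\E^{1/p}|\xi|^p$.

\section{Stationary solution}

Throughout, $1/2<d<1$, $b\neq0$, $\E\zeta_0=0$, $\E\zeta_0^2=1$, and $Q$ is continuous and satisfies \eqref{Q}. Define $\pi_j$ by $\sum_{j\ge1}\pi_jz^j=1-(1-z)^d$ and put $\bar\pi_j:=\sum_{i>j}\pi_i$. Then $\pi_j>0$, $\phi_0=\bar\pi_0=1$, and
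\begin{gather}
\sum_{0\le i<j}\phi_i\pi_{j-i}=\phi_j\quad(j\ge1),\qquad \sum_{0\le i\le j}\phi_i\bar\pi_{j-i}=1\quad(j\ge0),\label{ren}\\
\phi_j\asymp(j+1)^{d-1},\qquad \pi_j\asymp j^{-1-d},\qquad \bar\pi_j\asymp(j+1)^{-d}.\label{asy}
\end{gather}
Since $Q\ge c_1$, the series in \eqref{dgs} has infinite quadratic variation. As usual for $d>1/2$, we pass to the autoregressive form
\begin{equation}\label{AR}
Y_t=\sum_{j\ge1}\pi_jW_{t-j},\qquad W_t:=Y_t+br_t,\qquad r_t=\zeta_tQ(Y_t).
\end{equation}
Equivalently, $(1-L)^dW_t=br_t$, where $L$ is the backward shift. By \eqref{ren}, the finite-past process \eqref{fin} is the solution of \eqref{AR} for $t\ge1$ with $W_s=a$ for $s\le0$. For $d<1/2$, the stationary $L^2$-solutions of \cite{dgs} also satisfy \eqref{AR}.

\begin{defn}
A stationary solution is a strictly stationary process $\{(Y_t,\zeta_t),t\in\Z\}$ such that $\zeta_t$ has the given distribution and is independent of ${\cal G}_{t-1}:=\sigma(Y_s,\zeta_s,s<t)$, and \eqref{AR} holds with an a.s.\ absolutely convergent series. It is causal if $Y_t$ is a.s.\ a function of $(\zeta_s,s<t)$.
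\end{defn}

\begin{theo}\label{main}
Let $1/(2d)<\gamma<1$ and $\E|\zeta_0|^{1/(1-\gamma)}<\infty$.

\smallskip
\noi (i) The finite-past process satisfies $\sup_{t\ge1}\P(|Y_t|>x)\le Cx^{-\alpha}$ for $x\ge1$.

\smallskip
\noi (ii) There exists a stationary solution.

\smallskip
\noi (iii) Every stationary solution satisfies
\begin{equation}\label{tails}
\P(|Y_0|>x)\asymp x^{-\alpha},\qquad \P(|r_0|>x)\asymp x^{-\alpha/\gamma},\qquad x\ge1 .
\end{equation}
\end{theo}

When $Q$ grows linearly, one innovation can reverse the sign of a large value, and our result depends on the size of $b\zeta_0$.

\begin{theo}\label{lin}
Let $\gamma=1$ and $0<p<1$. Assume one of the following:

\smallskip
\noi (a) for some constant $C$, a.s.\ $|b\zeta_0|Q(y)\le|y|+C$ for all $y$;

\smallskip
\noi (b) $\E|\zeta_0|^{2d/(2d-1)}<\infty$ and $|b|\le b_0$, where $b_0>0$ is a sufficiently small constant depending on $p,d,Q$ and the law of $\zeta_0$.

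\smallskip
\noi Then the finite-past process satisfies $\sup_t\E|Y_t|^p<\infty$, and a stationary solution exists. Every stationary solution has $\E|Y_0|^p<\infty$ and $\E|Y_0|=\infty$.
\end{theo}

\begin{rem}{\rm
Here is a heuristic for the exponents. If $|Y_t|$ is of size $x$ for a time $n$, the noise moves it by about $n^{d-1/2}x^\gamma$. A burst of height $x$ thus lasts for a time $x^{1/\theta}$, and free growth means $|Y_t|\approx t^\theta$. On the other hand, in \eqref{AR} the mean of $|W_t|$ exceeds that of $|Y_t|$ only because of sign changes, and only by a bounded amount. Hence $\E|Y_t|\le Ct^d$, and free growth is impossible when $\theta>d$, i.e.\ when $2d\gamma>1$. The level $x=n^\theta$ should then have probability $n^d/x=x^{-\alpha}$.}
\end{rem}

\section{Absence of stationarity}

\begin{theo}\label{non}
(i) Let $2d\gamma<1$ and $\E\zeta_0^4<\infty$. Then there is no stationary solution. The finite-past process satisfies, for some $c>0$ and all large $t$,
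\begin{equation}\label{grow}
\|Y_t\|_2\asymp\|Y_t\|_4\asymp t^\theta,\qquad \P(|Y_t|>ct^\theta)\ge c .
\end{equation}

\noi (ii) Let $2d\gamma=1$ and $p>0$. Then the finite-past process has $\sup_t\E|Y_t|^p=\infty$, and there is no stationary solution with $\E|Y_0|^p<\infty$.
\end{theo}

The solutions considered in \cite{dgs} are those with a finite $p$th moment for some $p>0$. Under this moment requirement, Theorems \ref{main} and \ref{non} give an exact criterion.

\begin{cor}
Let $0\le\gamma<1$ and let $\zeta_0$ have all moments. A stationary solution with $\E|Y_0|^p<\infty$ for some $p>0$ exists if and only if $2d\gamma>1$.
\end{cor}

\begin{rem}{\rm
On the critical curve we do not exclude stationary solutions whose moments of every positive order are infinite. The endpoint $d=1/2$ is not treated.}
\end{rem}

\section{Uniqueness and causality}

Call $Q$ {\it U-shaped} if, for some $y_*$, it is strictly decreasing on $(-\infty,y_*]$ and strictly increasing on $[y_*,\infty)$.

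\begin{theo}\label{uni}
Let $Q$ be U-shaped and Lipschitz with constant $\lip_Q$. Assume that $|b\zeta_0|\lip_Q\le1$ a.s.\ and $\alpha>2/(2d+1)$. Then there is a stationary solution $\{Y^*_t\}$, unique in law, and it is causal. For every $a$, the finite-past process driven by the same innovations satisfies
\begin{equation}\label{ces}
\frac1n\sum_{t=1}^n\E\min(1,|Y_t-Y_t^*|)\to0,\qquad n\to\infty .
\end{equation}
\end{theo}

\begin{ex}[Quadratic ARCH]{\rm
Let $Q(y)=(c_0^2+y^2)^{1/2}$ with $c_0>0$, as in (\cite{dgs}, (9)). Then $\gamma=\alpha=1$. If $|b\zeta_0|\le1$ a.s., the model has a unique stationary solution for every $d\in(1/2,1)$. It is causal, and for $p>0$ we have $\E|r_0|^p<\infty$ exactly when $p<1$. In contrast with the $L^2$ theory, the intercept $a$ is forgotten. For Gaussian innovations, Theorem \ref{lin}(b) gives existence when $|b|$ is small.}
\end{ex}

\begin{ex}[Power volatility]{\rm
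Let $Q(y)=(c_0^2+y^2)^{2/5}$ with $c_0>0$, so that $\gamma=4/5$, and let $\zeta_0$ be Gaussian. For $d<1/2$ and small $|b|$ there is a stationary solution by (\cite{dgs}, Thm.~4). For $1/2<d<5/8$ there is none, whatever $b\ne0$ is. For $5/8<d<1$ there is one for every $b\ne0$, and $Y_0$ has tail index $(8d-5)/(10d-5)$.}
\end{ex}

\section{Proofs}

We start with a summation identity. Write $(\Pi z)_s:=\sum_{j\ge1}\pi_jz_{s-j}$. Let $\psi_0=1$, $\psi_j\ge0$ and $\hat\psi_j:=\sum_{0\le i<j}\psi_i\pi_{j-i}$. For a fixed $t$ and a sequence $z$ with $(\Pi|z|)_t<\infty$, put
$$
U_j:=\sum_{k\ge j}z_{t-k}\sum_{0\le i<j}\psi_i\pi_{k-i},\qquad j\ge1 .
$$
Subtracting consecutive terms gives
\begin{equation}\label{U}
U_1=(\Pi z)_t,\qquad U_j-U_{j+1}=\hat\psi_jz_{t-j}-\psi_j(\Pi z)_{t-j}.
\end{equation}
If $z\ge0$, then by keeping a single value of $i$ we get
\begin{equation}\label{Ulow}
U_{j+1}\ge\psi_j(\Pi z)_{t-j},\qquad U_j\ge\sum_{k\ge j}\pi_kz_{t-k}.
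\end{equation}

A {\it history} is a deterministic sequence $(W_s,s\le0)$ with $(\Pi|W|)_1<\infty$. It determines a solution of \eqref{AR} for $t\ge1$. By \eqref{asy} and dominated convergence,
$$
f_s:=\sum_{k\ge0}\pi_{s+k}|W_{-k}|\to0,\qquad s\to\infty .
$$
Take $z=W$ and $\psi=\phi$ in \eqref{U}, so that $\hat\psi_j=\phi_j$ by \eqref{ren}. We obtain
\begin{equation}\label{forced}
Y_t=g_t+X_t,\quad X_t:=b\sum_{s=1}^{t-1}\phi_{t-s}r_s,\quad r_t=\zeta_t\sigma_t,\quad\sigma_t:=Q(Y_t),\qquad t\ge1,
\end{equation}
where
\begin{equation}\label{g}
g_t=\sum_{k\ge0}\omega_{t,k}W_{-k},\qquad \omega_{t,k}:=\sum_{0\le i<t}\phi_i\pi_{t+k-i},\qquad \sum_{k\ge0}\omega_{t,k}=1 .
\end{equation}
In particular,
\begin{equation}\label{gsmall}
|g_t|\le\sum_{0\le i<t}\phi_if_{t-i}=o(t^d).
\end{equation}
Equation \eqref{forced} makes sense for an arbitrary real sequence $g$, and we write $\P_g,\E_g$ for the corresponding law. The finite-past process has $g\equiv a$. Conditionally on ${\cal G}_0$, a stationary solution is a solution with a given history. Its future then has law $\P_g$, with $g$ satisfying \eqref{gsmall}.

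\subsection{Upper bounds and existence}

Fix $0<\delta<d\gamma-1/2$. In the setting of Theorem \ref{main} let $\beta:=1-\alpha=d/\theta$. In the setting of Theorem \ref{lin} fix $0<\beta<\min\{1-p,\delta/(1+\delta)\}$.

\begin{lem}\label{upper}
Let the assumptions of Theorem \ref{main} or Theorem \ref{lin} hold. Consider the solution with a given history and put $h_t(R):=\E\min(|Y_t|,R)$. Then
\begin{equation}\label{hb}
\sup_{t\ge1}h_t(R)\le C'R^\beta,\qquad \limsup_{t\to\infty}h_t(R)\le CR^\beta,\qquad R>0,
\end{equation}
where $C'$ may depend on the history and $C$ does not. Moreover,
\begin{equation}\label{rest}
\lim_{J\to\infty}\limsup_{t\to\infty}\E\min\Big(1,\sum_{j\ge J}\pi_j|W_{t-j}|\Big)=0 .
\end{equation}
\end{lem}

\noi{\it Proof. Step 1: sign changes.} Write
$$
|y+b\zeta_0Q(y)|=|y|+\ell(y)+\xi(y),\qquad \E\xi(y)=0 .
$$
The left side equals $|y|+\sgn(y)b\zeta_0Q(y)$ plus a nonnegative term. That term has mean $\ell(y)$ and is at most $2(|b\zeta_0|Q(y)-|y|)_+$. Hence
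$$
0\le\ell(y)\le2\E(|b\zeta_0|Q(y)-|y|)_+,\qquad \E\xi_-(y)=\tfrac12\E|\xi(y)|\ge\tfrac12|b|Q(y)\E|\zeta_0|-\ell(y).
$$
For $\gamma<1$, the inequality $(u-v)_+\le u^kv^{1-k}$ with $k=1/(1-\gamma)$ shows that $\ell$ is bounded. It is also bounded in case (a). In all cases, therefore, $\ell(y)\le\ell_0+\ell_1|y|$, with $\ell_1=0$ except in case (b). In that case we take
\begin{equation}\label{l1}
\ell_1:=2\E(c_2|b\zeta_0|-1)_+=o(|b|^{2d/(2d-1)}),\qquad b\to0 .
\end{equation}
Let $c_3:=c_1\E|\zeta_0|/4$. In case (b) take $b_0$ so small that $\ell_1\le c_3|b|/2$. Then there is $y_0$ such that
\begin{equation}\label{xi}
\E\xi_-(y)\ge c_3|b||y|^\gamma,\qquad |y|\ge y_0 .
\end{equation}
The function $e^u-u$ is convex and has its minimum at $0$. So for a centered r.v.\ $\xi$ and $v\ge0$,
\begin{equation}\label{chi}
\E e^{-v\xi}=\E[e^{-v\xi}+v\xi]\ge\E[e^{v\xi_-}-v\xi_-]\ge e^{\chi(v\E\xi_-)},
\end{equation}
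where $\chi(u):=\log(e^u-u)$. On $[0,\infty)$ the function $\chi$ increases and $\chi(u)\ge\min(u,u^2)/3$.

\smallskip
\noi{\it Step 2: the weights.} For $T\ge1$ let $w_0:=1$, $w_j:=\min\{1,(T/j)^{d+\delta}\}$ and $\psi_j:=\phi_jw_j$. Then $\sum_j\psi_j\le CT^d$. By \eqref{ren},
$$
q_j:=\hat\psi_j-\psi_j=\sum_{0\le i<j}\phi_i\pi_{j-i}(w_i-w_j)\ge0,
$$
and $q_j=0$ for $j\le T$. Let $j>T$. The terms with $i<j/2$ contribute at most $Cj^{-1-d}\sum_i\psi_i$. For $i\ge j/2$ we have $w_i-w_j\le Cw_j(j-i)/j$, so these terms contribute at most $Cw_j/j$. Therefore
\begin{equation}\label{q}
\psi_j\asymp T^{d-1}(j/T)^{-1-\delta},\qquad q_j\le CT^{-1}(j/T)^{-1-d},\qquad j>T,
\end{equation}
with constants depending only on $d$ and $\delta$. In particular $q_j\le CT^{-d}\psi_j$ and $\hat\psi_j\le C\psi_j$.

For $R\ge1$ put
$$
q'_j:=q_j+\ell_1\hat\psi_j,\qquad x_j:=\Big(\frac{3Rq_j'}{c_3^2b^2\psi_j^2}\Big)^{1/(2\gamma-1)},\qquad S:=\sum_{j\ge1}q_j'(x_j/R)^\beta .
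$$
We choose $T=T(R)$ so that
\begin{equation}\label{choice}
S\le1/4,\qquad T^d\le CR^\beta,\qquad\mbox{and, if $\gamma=1$,}\quad q_j'\le c_3|b|\psi_j/3\ \mbox{ for all } j .
\end{equation}
The hypothesis $2d\gamma>1$ enters here: the choice of $\delta$ means that
\begin{equation}\label{crit}
(1-d+2\delta)/(2\gamma-1)<d .
\end{equation}

If $\gamma<1$, take $T:=KR^{1/\theta}$. Then $R^{2-2\gamma}=(T/K)^{2d-1}$, and \eqref{q} gives
$$
x_j/R\le C\big(K^{1-2d}(j/T)^{1-d+2\delta}\big)^{1/(2\gamma-1)},\qquad j>T .
$$
By \eqref{q}, \eqref{crit} and $\beta<1$, we get $S\le CK^{-\beta(2d-1)/(2\gamma-1)}$. A large $K$ gives \eqref{choice}.

If $\gamma=1$, take $T:=(K/b^2)^{1/(2d-1)}$. Since $(1+\delta)(1-\beta)>1$, we have $\sum_j\psi_j^{1-\beta}\le CT^{d+\beta(1-d)}$. Together with \eqref{q} and \eqref{crit}, this yields
$$
S\le C|b|^{-2\beta}\sum_j\big(q_j^{1+\beta}\psi_j^{-2\beta}+\ell_1^{1+\beta}\psi_j^{1-\beta}\big)\le CK^{-\beta}\big(1+(\ell_1T^d)^{1+\beta}\big).
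$$
Also $q_j'/\psi_j\le C(T^{-d}+\ell_1)$. In these two bounds $C$ does not depend on $b$ or $K$. In case (a), a large $K$ gives \eqref{choice}. In case (b), first fix a large $K$. By \eqref{l1}, $\ell_1T^d\to0$ and $T^{-d}+\ell_1=o(|b|)$ as $b\to0$. So \eqref{choice} holds when $b_0$ is small.

\smallskip
\noi{\it Step 3: the Lyapunov inequality.} Fix $t$ and use \eqref{U}, \eqref{Ulow} with $z=|W|$. For $1\le j<t$, condition on $\zeta_s$, $s<t-j$. Then $U_{j+1}$ and $y:=Y_{t-j}$ are known, and $|y|\le(\Pi z)_{t-j}$. Hence
$$
U_j\le U_{j+1}+\ell_0\hat\psi_j+q_j'|y|+\hat\psi_j\xi(y),\qquad U_{j+1}\ge\psi_j|y|,
$$
where $\xi(y)$ is formed with $\zeta_{t-j}$. By \eqref{chi} and $1-e^{-u}\le u_+$, the conditional expectation of $R(e^{-U_{j+1}/R}-e^{-U_j/R})$ is at most $\ell_0\hat\psi_j+I_j(y)$, where
$$
I_j(y):=e^{-\psi_j|y|/R}\big(q_j'|y|-R\chi(\psi_j\E\xi_-(y)/R)\big)_+ .
$$

Suppose that $|y|\ge y_0$ and $I_j(y)>0$. Put $u:=c_3|b|\psi_j|y|^\gamma/R$. By \eqref{xi}, $q_j'|y|>R\min(u,u^2)/3$. If $u\le1$, this says that $|y|<x_j$. If $u>1$, then $\gamma<1$ by \eqref{choice}, and $v:=\psi_j|y|/R>\psi_j/(3q_j)$. In that case, for any fixed $k\ge1$,
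$$
I_j(y)\le R(q_j/\psi_j)ve^{-v}\le C_kR(q_j/\psi_j)^k .
$$
For large $k$, \eqref{q} shows that the sum over $j$ of the last bound is at most $CRT^{1-kd}\le C$.

We conclude that, for all $y$,
$$
\ell_0\hat\psi_j+I_j(y)\le e_j+q_j'\min(|y|,x_j),\qquad \sum_je_j\le CT^d\le CR^\beta,
$$
where the numbers $e_j\ge0$ depend neither on $t$ nor on the history. Now sum over $J\le j<t$ and use $\frac12\min(u,R)\le R(1-e^{-u/R})\le u$. This gives
\begin{equation}\label{lyap}
\tfrac12\E\min(U_J,R)\le U_t+\sum_{j=J}^{t-1}\big(e_j+q_j'h_{t-j}(x_j)\big).
\end{equation}
Here $U_t=\sum_{0\le i<t}\psi_if_{t-i}$ is at most $CR^\beta\sup_sf_s$, and it tends to $0$ as $t\to\infty$ for fixed $R$.

\smallskip
\noi{\it Step 4: conclusion.} Let $H_t:=\max_{1\le s\le t}\sup_{R>0}R^{-\beta}h_s(R)$. It is finite because $\E|Y_s|<\infty$, and the values $R<1$ contribute at most $1$. Since $|Y_t|\le U_1$, relations \eqref{lyap} and \eqref{choice} give $H_t\le C(1+\sup_sf_s)+H_t/2$. This proves the first bound in \eqref{hb}.

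That bound allows us to take $\limsup_{t\to\infty}$ inside the sum in \eqref{lyap}. For the finite number $H^*:=\sup_RR^{-\beta}\limsup_th_t(R)$ we get $H^*\le C+H^*/2$, which is the second bound. Finally, \eqref{rest} follows from \eqref{Ulow} and \eqref{lyap} with $R=1$, because $\sum_j(e_j+q_j'x_j^\beta)<\infty$. \hfill$\Box$

\bigskip
\noi{\it Proof of Theorem \ref{main}, except for the lower bounds, and of Theorem \ref{lin}.}
Since $\P(|Y_t|>R)\le h_t(R)/R$, the statements on the finite-past process follow from \eqref{hb}. For a stationary solution, apply the second bound in \eqref{hb} conditionally on ${\cal G}_0$. Stationarity and the reverse Fatou lemma give
\begin{equation}\label{statup}
\E\min(|Y_0|,R)\le CR^\beta,\qquad R>0 .
\end{equation}
Hence $\P(|Y_0|>R)\le CR^{\beta-1}$, which gives the upper bounds for $Y_0$ in both theorems.

To prove existence, extend the finite-past process $(Y_t,\zeta_t)$ by a constant to $t\le0$. Shift it by an independent time, uniformly distributed on $\{1,\dots,n\}$. By \eqref{hb} the resulting laws on $(\R^2)^\Z$ are tight. Every limit point is stationary, and under it $\zeta_t$ has the given law and is independent of ${\cal G}_{t-1}$. The quantities
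$$
\Big|Y_t-\sum_{j<J}\pi_jW_{t-j}\Big|\qquad\mbox{and}\qquad\sum_{J\le j\le J'}\pi_j|W_{t-j}|
$$
are continuous functions of finitely many coordinates. By \eqref{rest}, under the limit law they tend to $0$ in probability as $J\to\infty$, uniformly in $J'$. So the series in \eqref{AR} converges absolutely a.s., and \eqref{AR} holds.

It remains to show that $\E|Y_0|=\infty$ when $\gamma=1$. We use Burkholder's inequality \cite{bur73}: for integrable martingale differences $\eta_1,\dots,\eta_n$,
\begin{equation}\label{weak}
u\,\P\Big(\sum_s\eta_s^2>u^2\Big)\le3\,\E\Big|\sum_s\eta_s\Big|,\qquad u>0 .
\end{equation}
If $\E|Y_0|<\infty$, then $\E|W_0|<\infty$, and \eqref{forced}, \eqref{g} give $\sup_t\E|X_t|<\infty$. By \eqref{weak}, the sums $\sum_{s=1}^{t-1}\phi_{t-s}^2r_s^2$ are bounded in probability. This is impossible, since they exceed $ct^{2d-2}\sum_{s=1}^{t-1}\zeta_s^2\to\infty$. \hfill$\Box$

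\subsection{Lower bounds}

In this subsection $0\le\gamma<1$, and constants do not depend on the sequence $g$ in \eqref{forced}. Put
$$
\mu:=\theta+1-d=\tfrac12+\gamma\theta,\qquad v_n:=\sum_{t=1}^n\E_g\sigma_t^2 .
$$
Note that $\mu-1$ has the sign of $2d\gamma-1$. For $n\ge2$ let $\rho:=1-1/n$, and let $N=N_n$ be independent of everything else, with $\P(N=t)=\rho^{t-1}/n$ for $t\ge1$. We shall use
\begin{equation}\label{geo}
\sum_{j\ge0}\rho^j\phi_j^2\le Cn^{2d-1},\qquad \sum_{k\ge t}\P(N=k)\bar\pi_{k-t}=\rho^{t-1}n^{-d}.
\end{equation}

\begin{lem}\label{apriori}
If $p\ge2$ and $\E|\zeta_0|^p<\infty$, then under $\P_g$ we have $\|Y_t\|_p\le C(t^\theta+\max_{s\le t}|g_s|)$.
\end{lem}

\noi{\it Proof.} Let $A:=1+\max_{s\le t}\|Y_s\|_p<\infty$. The Burkholder and Minkowski inequalities give $\|X_s\|_p^2\le C\sum_{u<s}\phi_{s-u}^2\|r_u\|_p^2\le Ct^{2d-1}A^{2\gamma}$ for $s\le t$. Hence $A\le1+\max_{s\le t}|g_s|+Ct^{\theta(1-\gamma)}A^\gamma$, and the claim follows. \hfill$\Box$

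\medskip
The next lemma is the main step. Its uniformity in $g$ is what makes the induction over scales possible.

\begin{lem}\label{key}
(i) If $0<\nu<1$ and $\nu\le\mu$, then $v_n\ge cn^{2\nu}$ for all $g$ and $n\ge1$.

\smallskip
\noi (ii) If $\mu>1$, there is $n_0$ such that $\E_g(1+|Y_{N_n}|)\ge cn^d$ for all $g$ and all $n=2^kn_0$, $k\ge0$.
\end{lem}

\noi{\it Proof. Step 1: embedding.} Dubins \cite{dub} constructed a Brownian stopping time $\tau$ such that $B(\tau)$ has the law of $\zeta_0$ and $\E\tau=1$. It is not smaller than the exit time from the interval $(\E[\zeta_0|\zeta_0<0],\E[\zeta_0|\zeta_0\ge0])$. Hence, with $\epsilon_0:=\E|\zeta_0|/2$,
\begin{equation}\label{cosh}
\E e^{-u^2\tau/2}\le1/\cosh(\epsilon_0u),\qquad u\ge0 .
\end{equation}
By scaling and the strong Markov property, we can realize \eqref{forced} on one Brownian motion $B$ in such a way that
$$
M_k:=\sum_{t=1}^kr_t=B(V_k),\qquad V_k:=\sum_{t=1}^k\sigma_t^2\tau_t .
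$$
Here $(\zeta_t,\tau_t)$ are i.i.d.\ copies of $(B(\tau),\tau)$, the $V_k$ are stopping times, and $\E_gV_k=v_k<\infty$. For $\lambda>0$ define
$$
{\cal E}_k:=e^{-\lambda^2V_k/2},\qquad G_g(n,\lambda):=1-\E_g{\cal E}_{N_n},\qquad G(n,\lambda):=\inf_gG_g(n,\lambda).
$$
Since $\sigma_t\ge c_1$, we have $G(n,1)\to1$ as $n\to\infty$.

By \eqref{cosh} and the Cauchy--Schwarz inequality,
$$
u^2\E\big[(1+|\zeta_1|)e^{-u^2\tau_1/2}\big]\le C\min(1,u^2)\le C\,\E\big[1-e^{-u^2\tau_1/2}\big].
$$
Apply this conditionally, with $u=\lambda\sigma_t$, and sum over $t$:
\begin{equation}\label{tele}
\lambda^2\sum_{t\ge1}\E_g\big[(1+|\zeta_t|)\sigma_t^2{\cal E}_t\big]\le C\sum_{t\ge1}\E_g[{\cal E}_{t-1}-{\cal E}_t]\le C .
\end{equation}

\smallskip
\noi{\it Step 2: doubling $n$.} The time $N_{2n}$ is distributed as $N_n+IN'_{2n}$, where the three variables are independent, $N_{2n}'$ is a copy of $N_{2n}$, and $I$ is Bernoulli$(1/2)$. Given the first $k$ steps, the process continues according to \eqref{forced} with another sequence $g$. Thus $F(n):=1-G(n,\lambda)$ satisfies $F(2n)\le F(n)(1+F(2n))/2$. Equivalently,
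\begin{equation}\label{double}
G(2n,\lambda)\ge\frac{2G(n,\lambda)}{1+G(n,\lambda)} .
\end{equation}

\smallskip
\noi{\it Step 3: if $V_N$ is small, $M_N$ is close to a deterministic function of $N$.} Let $\kappa:=1/\gamma-1$ for $\gamma\ge1/2$ and $\kappa:=1$ otherwise. We claim that there are numbers $m_k$, depending on $g$ and $n$, such that
\begin{equation}\label{pin}
\lambda\,\E_g\big[|M_N-m_N|\,{\cal E}_N\big]\le C(\lambda n^\mu)^{-\kappa},\qquad\lambda>0 .
\end{equation}
For a deterministic sequence $\tilde g$, put $\tilde W_t:=\tilde g_t+X_t+br_t$ and $bm_k:=-\sum_{t=1}^k\bar\pi_{k-t}\tilde g_t$. The second identity in \eqref{ren} gives $b(M_k-m_k)=\sum_{t=1}^k\bar\pi_{k-t}\tilde W_t$. Since ${\cal E}_k$ decreases in $k$, \eqref{geo} yields
\begin{equation}\label{inv}
\E_g\big[|M_N-m_N|\,{\cal E}_N\big]\le Cn^{-d}\sum_{t\ge1}\rho^{t-1}\E_g\big[|\tilde W_t|\,{\cal E}_t\big].
\end{equation}
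This also holds for $\lambda=0$.

Let $\gamma\ge1/2$ and take $\tilde g=g$. By \eqref{Q}, for any $x>0$,
$$
|\tilde W_t|\le C(1+|\zeta_t|)(1+|Y_t|)\le C(1+|\zeta_t|)(x+x^{1-2\gamma}\sigma_t^2).
$$
By \eqref{tele}, the right side of \eqref{inv} is at most $Cn^{-d}(nx+x^{1-2\gamma}\lambda^{-2})$. Take $x=(n\lambda^2)^{-1/(2\gamma)}$. Since $1-d-1/(2\gamma)=-\mu\kappa$, we obtain \eqref{pin}.

Let $\gamma<1/2$. Take $x:=n^\theta$ and $\tilde g_t:=g_t\1(|g_t|\le x)$. If $|X_t|\ge x/2$, then $|\tilde g_t+X_t|\le6X_t^2/x$. If $|X_t|<x/2$, then $|\tilde g_t+X_t|\le\min(|Y_t|,2x)$. Using also $\sigma_t\ge c_1$ and $x\ge1$, we get
\begin{equation}\label{small}
|\tilde W_t|\le C(1+|\zeta_t|)x^{1-2\gamma}\sigma_t^2+6X_t^2/x .
\end{equation}
Write $X_t=\int_0^\infty k_t(u)\d B(u)$, where $k_t(u)=b\phi_{t-s}$ on $(V_{s-1},V_s]$ for $s<t$, and $k_t(u)=0$ for $u>V_{t-1}$. Let $\eta$ be an independent exponential time with mean $2/\lambda^2$. Then
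$$
\E_g[X_t^2{\cal E}_t]=\E_g[X_t^2\1(\eta>V_t)]\le\E_g\Big(\int_0^\eta k_t\,\d B\Big)^2=\E_g\int_0^\eta k_t^2(u)\d u .
$$
By \eqref{geo}, $\sum_t\rho^{t-1}k_t^2(u)\le Cn^{2d-1}=Cx^{2-2\gamma}$ for every $u$. Together with \eqref{tele} and \eqref{small}, this bounds the right side of \eqref{inv} by $Cn^{-d}x^{1-2\gamma}\lambda^{-2}=Cn^{-\mu}\lambda^{-2}$. So \eqref{pin} holds in this case too.

\smallskip
\noi{\it Step 4: decreasing $\lambda$.} Let $\Lambda^m$ be the local time of $B$ at level $m$. By Tanaka's formula,
$$
e^{-\lambda|B(u)-m|-\lambda^2u/2}+\lambda\int_0^ue^{-\lambda^2s/2}\d\Lambda^m(s)
$$
is a martingale with quadratic variation at most $1$. Optional stopping at $V_k$ gives
\begin{eqnarray*}
\Psi_k(\lambda)&:=&\lambda^{-1}\E_g\big[1-e^{-\lambda|M_k-m_k|}{\cal E}_k\big]\\
&=&\frac{1-e^{-\lambda|m_k|}}{\lambda}+\E_g\int_0^{V_k}e^{-\lambda^2s/2}\d\Lambda^{m_k}(s).
\end{eqnarray*}
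The last expression shows that $\Psi_k$ is nonincreasing in $\lambda$. By its definition,
\begin{equation}\label{sand}
\lambda^{-1}\E_g[1-{\cal E}_k]\le\Psi_k(\lambda)\le\lambda^{-1}\E_g[1-{\cal E}_k]+\E_g\big[|M_k-m_k|\,{\cal E}_k\big].
\end{equation}
Use the left inequality at $\lambda$ and the right one at $\lambda'\le\lambda$. Average over $k=N$, apply \eqref{pin}, and take the infimum over $g$. The result is
\begin{equation}\label{lam}
G(n,\lambda')\ge\frac{\lambda'}{\lambda}G(n,\lambda)-C(\lambda'n^\mu)^{-\kappa},\qquad 0<\lambda'\le\lambda .
\end{equation}

\smallskip
\noi{\it Step 5: induction.} For $\nu>0$ let $n_k:=2^kn_0$, $\lambda_k:=2^{-k\nu}$ and $G_k:=G(n_k,\lambda_k)$. By \eqref{double} and \eqref{lam},
\begin{equation}\label{rec}
G_{k+1}\ge2^{1-\nu}\frac{G_k}{1+G_k}-\epsilon\,2^{-(k+1)\kappa(\mu-\nu)},\qquad \epsilon:=Cn_0^{-\mu\kappa}.
\end{equation}
By taking $n_0$ large we make $G_0\ge1/2$ and $\epsilon$ as small as we wish.

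(i) Choose $u\in(0,1/2)$ with $2^{1-\nu}>1+u$, and then $\epsilon\le u(2^{1-\nu}/(1+u)-1)$. By \eqref{rec} and induction, $G_k\ge u$ for all $k$. For any integer $K\ge1$,
$$
u\le G_g(n_k,\lambda_k)\le\P(N_{n_k}>Kn_k)+\lambda_k^2v_{Kn_k}/2\le e^{-K}+\lambda_k^2v_{Kn_k}/2 .
$$
With $e^{-K}\le u/2$ we get $v_{Kn_k}\ge u2^{2k\nu}$. Since $v_n$ increases and $v_1\ge c_1^2$, this proves (i).

(ii) Choose $\nu>1$ so close to $1$ that $\delta':=\kappa(\mu-\nu)-(\nu-1)>0$. Put $u_k:=2^{-k(\nu-1)}$ and $a_k:=\min(1/2,G_k/u_k)$. Then $a_0=1/2$, and \eqref{rec} gives
$$
a_{k+1}\ge\frac{a_k}{1+u_k}-\epsilon\,2^{-(k+1)\delta'} .
$$
Hence $a_k\ge\frac12\prod_{j\ge0}(1+u_j)^{-1}-\epsilon\sum_{j\ge1}2^{-j\delta'}$, which is positive for small $\epsilon$. Thus $G_k/\lambda_k\ge cn_k$.

Letting $\lambda\downarrow0$ on the right of \eqref{sand} and using monotonicity, we see that $\Psi_j(\lambda)\le\E_g|M_j-m_j|$ for all $j$ and $\lambda$. Here $\gamma>1/2$, so $\tilde W=W$. By \eqref{inv} with $\lambda=0$, for $n=n_k$,
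$$
cn\le G_k/\lambda_k\le\E_g|M_N-m_N|\le Cn^{1-d}\E_g|W_N|\le Cn^{1-d}\E_g(1+|Y_N|).
$$
This proves (ii). \hfill$\Box$

\bigskip
\noi{\it End of the proof of Theorem \ref{main}.} Now $\theta>d$ and $1<2\gamma<2$. Let $g$ satisfy \eqref{gsmall}. Put $n=2^kn_0$, $x:=n^\theta$ and $Z:=1+|Y_N|$. By Lemma \ref{apriori}, $\E_gZ^2<\infty$. By \eqref{geo},
$$
\E_gX_N^2\le Cn^{2d-1}\E_g\sigma_N^2\le C\,\E_g\big[(xZ)^{2-2\gamma}(Z^2)^{2\gamma-1}\big].
$$
For all large $k$, \eqref{gsmall} and Lemma \ref{key}(ii) give $1+\E g_N^2\le n^{2d}\le Cx\E_gZ$. Young's inequality now yields $\E_gZ^2\le Cx\E_gZ$. Since $\min(Z,Kx)\ge Z-Z^2/(Kx)$, a large constant $K$ gives
$$
K\,\E_g\min(Z,x)\ge\E_g\min(Z,Kx)\ge\tfrac12\E_gZ\ge cn^d=cx^\beta
$$
for all large $k$. The constants $K$ and $c$ do not depend on $g$.

For a stationary solution, $Y_N$ has the law of $Y_0$. Condition on ${\cal G}_0$ and apply Fatou's lemma. We get $\E\min(|Y_0|,R)\ge cR^\beta$ for large $R$ of the form $(2^kn_0)^\theta$, and then for all large $R$ by monotonicity. With \eqref{statup} and a small fixed $\epsilon>0$,
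$$
R\,\P(|Y_0|>\epsilon R)\ge\int_{\epsilon R}^R\P(|Y_0|>y)\d y\ge(c-C\epsilon^\beta)R^\beta\ge\tfrac c2R^\beta .
$$
This proves the first relation in \eqref{tails}. The second follows from \eqref{Q}, since $\zeta_0$ is independent of $Y_0$, $\P(|\zeta_0|>1/2)>0$, and $\E|\zeta_0|^{\alpha/\gamma}<\infty$ because $\alpha/\gamma\le1$. \hfill$\Box$

\bigskip
\noi{\it Proof of Theorem \ref{non}.} (i) Here $\mu<1$, so Lemma \ref{key}(i) gives
\begin{equation}\label{vlow}
v_n\ge cn^{2\mu}\qquad\mbox{for all $g$ and $n$.}
\end{equation}
For $g\equiv a$ and $t\ge2$ we obtain $\E X_t^2\ge ct^{2d-2}v_{t-1}\ge ct^{2\theta}$. Lemma \ref{apriori} gives $\|Y_t\|_4\le Ct^\theta$. Now \eqref{grow} follows from the Paley--Zygmund inequality.

To exclude stationary solutions we must allow $g_t$ to be much larger than $t^\theta$. Work under $\P_g$ and put
$$
\Sigma_n:=\sum_{t=1}^n\sigma_t^2,\qquad \Xi_n:=\sum_{t=1}^nX_t^2,\qquad \Gamma_n:=\sum_{t=1}^n(1+|g_t|)^{2\gamma}.
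$$
The vector $(X_1,\dots,X_n)$ equals $\sum_sr_s{\bf e}_s$, with deterministic vectors satisfying $|{\bf e}_s|^2\le Cn^{2d-1}$. Hence $\E_g\Xi_n\le Cn^{2d-1}v_n$. The $L^4$ norm of a Hilbert space valued martingale is at most three times that of its square function \cite{bur88}. Therefore
$$
\|\Xi_n\|_2\le Cn^{2d-1}\Big\|\sum_{s=1}^nr_s^2\Big\|_2\le Cn^{2d-1}\|\Sigma_n\|_2 ,
$$
where the last step uses the orthogonality of the variables $(\zeta_s^2-1)\sigma_s^2$.

By \eqref{Q} and H\"older's inequality,
$$
\Gamma_n\le C\Sigma_n+Cn^{1-\gamma}\Xi_n^\gamma,\qquad \Sigma_n\le C\Gamma_n+Cn^{1-\gamma}\Xi_n^\gamma .
$$
By \eqref{vlow}, $n^{1-\gamma+\gamma(2d-1)}=n^{2\mu(1-\gamma)}\le Cv_n^{1-\gamma}$. Taking expectations in the first inequality gives $\Gamma_n\le Cv_n$. The second then gives $\|\Sigma_n\|_2\le Cv_n+Cv_n^{1-\gamma}\|\Sigma_n\|_2^\gamma$. Hence $\|\Sigma_n\|_2\le Cv_n$ and
\begin{equation}\label{Xi}
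\|\Xi_n\|_2\le Cn^{2d-1}v_n .
\end{equation}

Suppose that a stationary solution exists. By the ergodic theorem,
$$
A_n:=\frac1n\sum_{t=1}^{2n}\1(|Y_t|>n^{\theta/2})\to0\qquad\mbox{a.s.}
$$
Conditioning on ${\cal G}_0$, we find a sequence $g$ satisfying \eqref{gsmall} for which $A_n\to0$ $\P_g$-a.s. Let $Y,Y'$ be independent with law $\P_g$, and put
$$
S_n:=\sum_{t=1}^{2n}(Y_t-Y_t')=\sum_{t=1}^{2n}(X_t-X_t').
$$
For $s\le n$ the coefficient of $r_s$ in $S_n$ has modulus at least $cn^d$. So $\E S_n^2\ge cn^{2d}v_n$.

For an upper bound, split $S_n$ according to whether $\max(|Y_t|,|Y_t'|)\le n^{\theta/2}$. The Cauchy--Schwarz inequality, \eqref{Xi} and \eqref{vlow} give
$$
\E S_n^2\le Cn^{2+\theta}+Cn\|A_n\|_2\|\Xi_{2n}\|_2=o(n^{2d}v_{2n}),
$$
because $2d+2\mu=2+2\theta$. Thus $v_{2n}/v_n\to\infty$. But $v_n$ grows at most polynomially, by Lemma \ref{apriori} and \eqref{gsmall}. This contradiction proves (i).

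\smallskip
(ii) Now $\theta=d$ and $\mu=1$. Let $g$ satisfy \eqref{gsmall}, let $3/4<\nu<1$, and put $Z:=1+|Y_N|$. Lemma \ref{key}(i) gives $\E_gZ^{2\gamma}\ge cv_n/n\ge cn^{2\nu-1}$. Lemma \ref{apriori} gives $\E_gZ^2\le Cn^{2d}$ for large $n$. By H\"older's inequality and $2d\gamma=1$,
$$
cn^{2\nu-1}\le\E_gZ^{2\gamma}\le n^{1/2}+Cn\,\P_g(Z>n^{d/2})^{1-\gamma}.
$$
Hence $\E_gZ^p\ge cn^{pd/2-2(1-\nu)/(1-\gamma)}$ for large $n$. With $\nu$ close to $1$, this shows that $\E_g|Y_N|^p\to\infty$. The case $g\equiv a$ gives the first claim. For a stationary solution, conditioning on ${\cal G}_0$ and Fatou's lemma give $\E|Y_0|^p=\infty$. \hfill$\Box$

\subsection{Uniqueness}

\noi{\it Proof of Theorem \ref{uni}.} Theorem \ref{main} or Theorem \ref{lin}(a) applies. So stationary solutions exist, and each has a finite moment of every order $p<\alpha$. Fix $p\in(2/(2d+1),\alpha)$.

Let $\{(Y_t,Y'_t,\zeta_t)\}$ be stationary, with $\zeta_t$ independent of the joint past, which we again denote by ${\cal G}_{t-1}$. Suppose that both $Y$ and $Y'$ are solutions. We show that $Y=Y'$.

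Put $D_t:=Y_t-Y_t'$ and $\Delta_t:=Q(Y_t)-Q(Y_t')$. Since $|b\zeta_t\Delta_t|\le|D_t|$,
$$
z_t:=|W_t-W_t'|=|D_t|+b\zeta_t\Delta_t\,\sgn(D_t),\qquad |D_t|\le(\Pi z)_t .
$$
By \eqref{U} with $\psi=\phi$, for $1\le J\le t$,
$$
0\le U_J\le U_t+b\sum_{s=1}^{t-J}\phi_{t-s}\zeta_s\Delta_s\,\sgn(D_s),\qquad U_t=\sum_{k\ge0}\omega_{t,k}z_{-k}.
$$
Given ${\cal G}_0$, the upper bound is a nonnegative martingale in $t-J$ with mean $U_t$.

By \eqref{asy}, $\omega_{t,k}\le Ct^{d-1}(k+1)^{-d}$ for $k\le t$, and $\omega_{t,k}\le Ct^dk^{-1-d}$ for $k>t$. Since $1/(1+d)<p<1$, we get $\E U_t^p\le C\sum_k\omega_{t,k}^p\le Ct^{1-p}$. Applying \eqref{weak} conditionally on ${\cal G}_0$, we obtain
$$
t^{2d-2}\sum_{s=1}^{t-1}\zeta_s^2\Delta_s^2=O_\P(t^{2/p-2}).
$$
As $2/p<2d+1$, the averages of $\zeta_s^2\Delta_s^2$ tend to $0$ in probability. By stationarity $\zeta_0\Delta_0=0$ a.s., and by independence $\Delta_0=0$ a.s.

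It follows that $D_t=\sum_j\pi_jD_{t-j}$, so $D_t$ is ${\cal G}_{t-2}$-measurable. Given ${\cal G}_{t-2}$, the variable $Y_t$ is a constant plus $\pi_1bQ(Y_{t-1})\zeta_{t-1}$, and so it is nondegenerate. It satisfies $Q(Y_t)=Q(Y_t-D_t)$. For U-shaped $Q$ and $D\ne0$, the equation $Q(y)=Q(y-D)$ has at most one root. Hence $D_t=0$ a.s.

The rest is the argument of Yamada and Watanabe \cite{yw}. Couple two stationary solutions so that they are conditionally independent given the whole sequence $\{\zeta_t\}$. The conditional law of $(Y_s,s\le t)$ depends only on $(\zeta_s,s<t)$. So the coupling is of the kind just considered, and $Y=Y'$. This gives uniqueness in law. It also shows that the conditional law is a point mass, which is causality.

Finally, apply the compactness argument of Section 5.1 to the triple formed by the finite-past process, $Y^*$ and $\zeta$. Every limit point is a jointly stationary pair of solutions as above, so its two components coincide. This proves \eqref{ces}. \hfill$\Box$

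\end{document}
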